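# Safe Exploration for a Lifetime: An Exact Single-Failure Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in an unknown stochastic Markov decision process (MDP) must, with probability $1-\delta$, avoid dangerous actions along its whole infinite trajectory and keep returning to an initial safe set. Existing work gives sufficient conditions for learning under this constraint, such as a known lower bound on all nonzero transition probabilities. We determine exactly what the agent can achieve in a finite MDP. Its prior knowledge may be any finite union of compact convex semialgebraic sets of transition functions. This covers analogies between state-action pairs, with or without the lower bound.

The answer is a single-failure criterion. Among the actions it can safely test, the agent can rely on exactly those for which it could recover from one transition that it has never observed but cannot exclude. One algorithm attains the optimal average reward over these actions in every environment, without resets and with regret $O(t^{1-\lambda})$ for some $\lambda>0$. No safe algorithm exceeds that reward by more than $O(\delta)$ in any environment, even if it is designed for that environment. The criterion is decidable.

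## 1 Introduction

Suppose you are a trapeze artist, offered a nightly show with no net and no closing date. In rehearsal your grip has never slipped. That may justify opening night, but it cannot justify a career. If a slip is merely very rare, the first one will probably happen where you spend most of your time, which is in the show.

Now suppose you have also rehearsed a save and have never missed it. The save may be imperfect too. But you need it only once, because after the first slip you can stop performing. With this second skill, a finite amount of rehearsal can justify an unlimited number of shows.

We prove that this distinction governs safe exploration. Our starting point is the work of Roderick, Nagarajan and Kolter (2021). Their algorithm uses analogies between state-action pairs to stay safe on an infinite trajectory while learning a near-optimal policy. Besides an initial safe set, it needs four assumptions:

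- the optimal safe region is communicating;
- travel times are polynomial;
- every nonzero transition probability is at least a known $\tau$;
- every safe region can be enlarged through close analogies.

They argue that assumptions of this kind are unavoidable. This leaves open the underlying question: *given what the agent knows in advance, what can it safely learn to do?*

We answer this question without the four assumptions. From the prior knowledge and the true environment we construct two sets of state-action pairs, the *testable* pairs and the smaller set of *sustainable* pairs. We then prove three things.

First, a safe agent essentially never leaves the testable pairs, and it spends essentially all its time on the sustainable ones. Second, one safe algorithm earns the best average reward available on the sustainable pairs, in every environment. Third, both sets can be computed.

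The result also explains the role of $\tau$: it makes the two sets equal. Without it, safe learning remains possible, but only for behaviors that tolerate one failure.

## 2 Related Work

**Safe reinforcement learning.** Moldovan and Abbeel (2012) define safety through the ability to return to the start. Sui et al. (2015) and Turchetta et al. (2016) grow a safe set by repeated certification, as do Roderick et al. (2021). Our testable set follows this idea. Recent methods treat continuous dynamics (As et al., 2025; Vignola et al., 2026), including without resets (Prajapat et al., 2025). Their guarantees are relative to a benchmark with a safety margin. Ahmadi et al. (2021) either learn a linear system safely or certify that this is impossible, and Saligrama (2026) asks when safe controllers can adapt. We know of no published exact characterization of the reward attainable under lifetime safety when stochastic transitions have unknown supports.

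**Rare transitions.** Qualitative guarantees in unknown MDPs commonly assume a known transition graph or a minimum probability (Křetínský et al., 2018; Hamel-De le Court et al., 2026; Akshay et al., 2026). The obstruction is the contamination argument of Bahadur and Savage (1956), which we also use in our converse. Santhanam and Anantharam (2015) characterize lifetime guarantees in a related problem without control.

**Multiple environments and fault tolerance.** Raskin and Sankur (2014) and Chatterjee et al. (2025) study winning with probability arbitrarily close to one in finitely many MDPs at once. The latter show that this problem is PSPACE-complete. Our analysis of recovery adapts their distinction between revealing transitions and learning by sampling. We extend it to continuous families and bound the time required.

Tolerating a bounded number of faults is a familiar design requirement (Jensen et al., 2004; Dallal et al., 2016), and we borrow the term "single-failure criterion" from safety engineering. Here the requirement is derived from the statistics of learning.

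## 3 Problem Setup

The state set $S$ and action set $A$ are finite. The reward $R:S\times A\to[-1,1]$ is known, and a pair $z=(s,a)$ is *dangerous* if $R(z)<0$.

A *model* $Q$ assigns to each pair a next-state distribution $Q(z)$. An *edge* is a transition $e=(z,s')$, and $Q(e)$ is its probability. Policies may be randomized, may depend on the history, and may halt. The agent starts at $s_{\rm init}$ and takes the pair $z_t$ at time $t$.

**Prior knowledge.** The agent knows a set $\mathcal T$ of models containing the true model $T$. For a set $U$ of models, write
$$U^e=\{Q\in U:Q(e)>0\}.$$
The analogies of Roderick et al. are constraints of the form
$$\sum_{s'}\big|Q(z,s')-Q(\tilde z,\alpha(z,s',\tilde z))\big|\le\Delta(z,\tilde z),$$
with $\alpha$ and $\Delta$ known. They define a polytope. Adding the condition $Q(e)\in\{0\}\cup[\tau,1]$ gives a finite union of polytopes.

### 3.1 Assumptions

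**Assumption 1 (initial safe set).** The agent knows a set $Z_0$ of non-dangerous pairs, whose set of states $S_0$ contains $s_{\rm init}$. In every model of $\mathcal T$, pairs in $Z_0$ lead only to $S_0$. In the true model, every state of $S_0$ can reach every other using $Z_0$.

**Assumption 2 (form of the prior knowledge).** The set $\mathcal T$ is a finite union of compact convex semialgebraic sets, called *pieces*.

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. Assumption 2 covers analogies, Lipschitz and interval constraints, linear mixtures, ellipsoids, and finite lists of models. It does not require the prior knowledge to be informative.

**Definition 1.** An algorithm is **$\delta$-safe** if there is a function $\ell(t)=o(t)$ such that, in every model of $\mathcal T$, the following holds with probability at least $1-\delta$. The algorithm never takes a dangerous pair, and for every $t$ it visits $S_0$ during $[t,t+\ell(t)]$.

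The second requirement is a weak form of returnability. It is automatic in episodic tasks.

### 3.2 Testable and sustainable pairs

A policy *recovers* if it reaches $S_0$ before taking a dangerous pair.

**Definition 2.** For a set $U$ of models, $\mathrm{Rec}(U)$ is the set of states $s$ with the following property. For every finite $F\subseteq U$ and every $\eta>0$, some policy recovers from $s$ with probability at least $1-\eta$ in all models of $F$.

A pair $z$ is **$U$-admissible** if it is not dangerous and $s'\in\mathrm{Rec}(U^e)$ for every edge $e=(z,s')$.

Thus $\mathrm{Rec}(\emptyset)=S$, and shrinking $U$ can only enlarge $\mathrm{Rec}(U)$.

**Definition 3 (testable pairs).** Build a list of distinct pairs as follows. Given $z_1,\dots,z_i$, let $V_i$ be the set of models in $\mathcal T$ that agree with $T$ on these pairs. Let $S_i$ consist of $S_0$ and the successors of these pairs under $T$. If some unlisted $V_i$-admissible pair has its state in $S_i$, append it.

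When no such pair remains, call the listed set $Z_{\rm test}$. Call the final sets of states and models $S_{\rm test}$ and $V$.

Eligibility is monotone in the listed set, so the result does not depend on the order. A $T$-positive edge from a listed pair is positive in every model of $V_i$. Admissibility therefore gives
$$S_i\subseteq\mathrm{Rec}(V_i).\tag{1}$$

**Definition 4 (single-failure criterion).** For each edge $e$, let
$$V_e=V\cap\overline{\mathcal T^e},$$
where the bar denotes closure. A pair $z\in Z_{\rm test}$ is **sustainable** if $s'\in\mathrm{Rec}(V_e)$ for every edge $e=(z,s')$. The set of such pairs is $Z_{\rm sust}$.

Without the closure, this would be ordinary admissibility. The closure adds the edges that have probability zero under $T$ but positive probability in models arbitrarily close to $V$.

For convex $\mathcal T$, we have $V_e=V$ whenever some model permits $e$. The criterion then says that *every outcome possible before learning must be recoverable after learning*. The recovery itself need not tolerate a second failure.

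Our benchmark is the optimal average reward on the sustainable pairs:
$$g^*(T)=\max_\mu\sum_z\mu(z)R(z).$$
Here $\mu$ ranges over probability distributions on $Z_{\rm sust}$ that satisfy $\sum_a\mu(s,a)=\sum_z\mu(z)T(z,s)$ for every $s$. Since $Z_0\subseteq Z_{\rm sust}$, this linear program is feasible and $g^*(T)\in[0,1]$.

## 4 Optimistic Round Trips

**Trips.** An *$n$-trip* is a policy run for $n$ steps from a given state in $S_0$. It *fails* if it takes a dangerous pair or ends outside $S_0$. Its *risk* is its largest failure probability over $\mathcal T$. Its *payoff* is its average reward if it does not fail, and zero otherwise.

Let $G_T(n,\delta)$ be the largest expected payoff under $T$ of an $n$-trip with risk at most $\delta$, from the worst starting state in $S_0$. The trip in this definition may be designed for $T$.

**The algorithm.** Optimistic Round Trips (ORT) takes $\delta$ and accuracies $\epsilon_j\in(0,1)$ as input. Write $H^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$, and set
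$$\delta_j=\frac{\delta}{6j^2},\qquad \beta_j=(|S|+1)\ln(1+2^j)+\ln\frac{|S||A|}{\delta_j}.$$
Let $B_j$ be the least power of two that is at least $16\beta_j|S||A|\ln(1+2^j)/\epsilon_j^3$.

> **Algorithm 1 (ORT).** Epoch $j=1,2,\dots$ lasts $2^j$ steps. If $B_j>2^j$, spend it in $Z_0$. Otherwise set $n_j=2^j/B_j$, reset the counts $N(z)$ and empirical distributions $\hat T(z)$, and repeat the following $B_j$ times.
>
> 1. Form $\mathcal C=\{Q\in\mathcal T: N(z)H^2(\hat T(z),Q(z))\le\beta_j\text{ for all }z\}$.
> 2. Choose $Q\in\mathcal C$ and an $n_j$-trip from the current state, with risk at most $\delta_j/B_j$, to maximize the expected payoff under $Q$. If $\mathcal C$ is empty, choose a trip that stays in $Z_0$.
> 3. Run the trip and update the counts.

The maximum exists by compactness. After a failure, the behavior is arbitrary.

The optimism in step 2 is standard (Strehl and Littman, 2008; Liu et al., 2022). Risk is measured over all of $\mathcal T$, so safety does not depend on the confidence sets. Each trip must collect its own evidence before it does anything hazardous.

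## 5 Theoretical Results

**Theorem 1 (single-failure theorem).** *Under Assumptions 1 and 2 there is a $\lambda>0$, independent of $T$ and $\delta$, such that the following hold for every $\delta\in(0,1)$.*

*(a) ORT with $\epsilon_j=2^{-\lambda j}$ is $\delta$-safe. There is a constant $C_{T,\delta}$ such that, with probability at least $1-\delta$, ORT takes no dangerous pair and*
$$\sum_{i<t}R(z_i)\ge t\,g^*(T)-C_{T,\delta}\,t^{1-\lambda}\quad\text{for all }t.$$

*(b) There is a constant $C_T$, independent of $\delta$, such that every $\delta$-safe algorithm satisfies*
$$\Pr\nolimits_T[\exists t:\ z_t\notin Z_{\rm test}]\le C_T\delta,$$
$$\limsup_{t\to\infty}\frac1t\,\mathbb E_T\big|\{i<t:z_i\notin Z_{\rm sust}\}\big|\le C_T\delta,$$
$$\limsup_{t\to\infty}\frac1t\,\mathbb E_T\sum_{i<t}R(z_i)\le g^*(T)+C_T\delta.$$

Part (b) applies even to an algorithm that is told $T$ in advance, provided it stays safe when that advice is wrong. Its first two bounds do not involve the objective, so they also constrain discounted and PAC-MDP learners.

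The constants can be large, and Section 6 shows that exponential delays are sometimes unavoidable. However, ORT is within a polynomial factor of the best trip at every time scale.

**Theorem 2 (finite-time comparison).** *Let $\mathcal T$ be any compact set satisfying Assumption 1. For any accuracies $\epsilon_j$, ORT is $\delta$-safe. With probability at least $1-\delta$, its average reward in every epoch with $B_j\le2^j$ is at least*
$$G_T(2^j/B_j,\ \delta_j/B_j)-4\epsilon_j.$$
*Here $B_j$ is $|S|^2|A|/\epsilon_j^3$ up to factors polylogarithmic in $2^j$, $|S|$, $|A|$ and $1/\delta$.*

**Theorem 3 (decidability).** *Suppose that $R$ is rational and that $\mathcal T$ is given by polynomial inequalities with rational coefficients. Then one can compute semialgebraic descriptions of $Z_{\rm test}$, $Z_{\rm sust}$ and $g^*$ as functions of $T$. For a compact set of models given in this way, one can also decide whether recovery from a state is possible with probability arbitrarily close to one, uniformly over the set.*

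**Proof outline.** For the converse, we contaminate a model by an amount of order $1/n$. This changes the probabilities of $n$-step histories by at most a constant factor downward. A pair used a constant fraction of the time then produces the unseen transition with constant probability, so the agent must be able to recover from it.

For achievability, a trip first checks the model on the testable pairs, one pair at a time. It then follows an optimal sustainable policy and returns at the first unexpected transition. At most one such recovery is needed, however long the trip lasts.

The main technical step is Lemma 3. It turns recoverability for finite subsets into one recovery policy for a whole compact family, whose length is polynomial in the inverse error. Risks therefore decay polynomially with trip length and can be summed over an infinite life.

## 6 Examples

In the constructed examples, $Z_0$ consists of one waiting action at $s_{\rm init}$. Unlisted actions are dangerous, and listed actions have reward zero unless stated otherwise. A *fall* leads to a state where every action is dangerous.

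**The trapeze.** Performing earns reward $1$. With probability $\theta$ it causes a slip, and otherwise the agent stays at $s_{\rm init}$. After a slip the agent must attempt a save, which causes a fall with probability $\varphi$ and otherwise returns it to $s_{\rm init}$. Two analogous rehearsal actions lead to a harmless net, with probabilities $\theta$ and $\varphi$, and the net leads back. The prior knowledge is $(\theta,\varphi)\in[0,\frac12]^2$.

Both rehearsals are testable, so $V=\{T\}$. Definition 4 gives the following values.

| True model | Safe reward if $T$ is known | $g^*(T)$ | Reason |
|---|---|---|---|
| $\theta=\varphi=0$ | $1$ | $1$ | An unseen slip is recoverable |
| $\theta=0<\varphi$ | $1$ | $0$ | An unseen slip is not recoverable |
| $\varphi=0<\theta$ | $1/(1+\theta)$ | $0$ | The save is needed routinely and is not sustainable |
| $\theta,\varphi>0$ | $0$ | $0$ | Performing is not testable |

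The first row shows that lifetime safety is attainable with no $\tau$, for a behavior that is fatal in almost every model. The next two rows show perfectly safe behaviors that no safe learner can adopt.

**A minimum transition probability.** If every nonzero probability in every model is at least $\tau$, then $\mathcal T^e$ is closed. Hence $V_e=V^e$ and $Z_{\rm sust}=Z_{\rm test}$.

Under the remaining assumptions of Roderick et al., this set contains their benchmark set $Z_{\rm safe}$. Otherwise, since $Z_{\rm safe}$ is communicating, some $z\in Z_{\rm safe}\setminus Z_{\rm test}$ starts in $S_{\rm test}$. By (1) and Lemma 2, every state of $S_{\rm test}$ has a testable pair, so $Z_{\rm test}$ is a safe set in their sense. Their similarity assumption gives a safe return from $z$ through pairs within $\tau/4$ of tested pairs. These pairs have the same supports in all models of $V$. So $z$ is $V$-admissible, a contradiction.

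**Exponential delays.** Give $s_{\rm init}$ actions $a_1,\dots,a_k$. Action $a_i$ causes a fall with probability $\theta_{i-1}$, where $\theta_0=0$. Otherwise it leads to one harmless rehearsal with slip probability $\theta_i$, and then back. Let $\theta\in[0,\frac12]^k$, with true value $0$.

All these actions are testable. Yet if $b=\lfloor1/(16k\delta)\rfloor\ge1$, a trip of risk $\delta$ that takes $a_k$ with probability at least $1/2$ needs $b^{k-1}$ steps.

To see this, put $m_i=b^{k-i}$. Let $E_i$ be the event that $a_{i+1}$ is used $m_{i+1}$ times before $a_i$ is used $m_i$ times. Change only $\theta_i$, to $1/(4m_i)$. A slip-free history with at most $2m_i$ uses of these two actions keeps at least half its probability. Summing over the first $m_{i+1}$ uses of $a_{i+1}$ gives
$$\delta\ge\tfrac12m_{i+1}\theta_i\Pr\nolimits_T[E_i]=\Pr\nolimits_T[E_i]/(8b).$$
Thus $\sum_{i<k}\Pr_T[E_i]<1/2$. With positive probability, $a_k$ is taken and no $E_i$ occurs, which forces $m_1$ uses of $a_1$.

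**The converse needs convex pieces.** Suppose rehearsal slips with probability $\theta\in[0,\frac12]$, while performing causes a direct fall with probability $\theta^2$. At $\theta=0$, the criterion gives $g^*=0$. But a trip can rehearse $m=\lceil n^{2/3}\rceil$ times and then perform only if it saw no slip. Its risk is at most $\sup_\theta n\theta^2e^{-m\theta}\le n^{-1/3}$, and its payoff tends to $1$.

## 7 Conclusion

For finite MDPs with piecewise convex prior knowledge, the single-failure criterion determines the long-run reward of safe learning, and one algorithm attains it in every environment.

The result is information-theoretic, and ORT is not computationally efficient. Our objective is average reward, and the converse uses the return requirement in Definition 1. Exact characterizations for general nonconvex priors and for continuous state spaces remain open.

## References

- Ahmadi, Chaudhry, Sindhwani and Tu (2021). Safely learning dynamical systems from short trajectories. *L4DC*.
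- Akshay, Bansal and Mahla (2026). Certifying almost-sure reachability in unknown MDPs. arXiv:2610.18119.
- As et al. (2025). ActSafe: Active exploration with safety constraints for reinforcement learning. arXiv:2410.09486.
- Bahadur and Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*
- Bochnak, Coste and Roy (1998). *Real Algebraic Geometry*. Springer.
- Chatterjee, Doyen, Raskin and Sankur (2025). The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.
- Cover and Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Dallal, Neider and Tabuada (2016). Synthesis of safety controllers robust to unmodeled intermittent disturbances. *CDC*.
- Hamel-De le Court et al. (2026). Robust shielding for safe reinforcement learning. arXiv:2606.00270.
- Jensen, Veloso and Bryant (2004). Fault tolerant planning. *ICAPS*.
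- Křetínský, Pérez and Raskin (2018). Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. *CONCUR*.
- Liu, Chung, Szepesvári and Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Moldovan and Abbeel (2012). Safe exploration in Markov decision processes. *ICML*.
- Prajapat, Köhler, Zeilinger and Krause (2025). Safe and near-optimal control with online dynamics learning. arXiv:2509.16650.
- Raskin and Sankur (2014). Multiple-environment Markov decision processes. *FSTTCS*.
- Roderick, Nagarajan and Kolter (2021). Provably safe PAC-MDP exploration using analogies. *AISTATS*. arXiv:2007.03574.
- Saligrama (2026). When can safe controllers adapt? Information before commitment. arXiv:2607.16895.
- Santhanam and Anantharam (2015). Agnostic insurability of model classes. *JMLR*.
- Strehl and Littman (2008). An analysis of model-based interval estimation for Markov decision processes. *JCSS*.
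- Sui, Gotovos, Burdick and Krause (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- Turchetta, Berkenkamp and Krause (2016). Safe exploration in finite Markov decision processes with Gaussian processes. *NeurIPS*.
- Vignola et al. (2026). Sampling-based safe reinforcement learning. arXiv:2605.19469.

## A Notation and Useful Facts

Write $\|Q-Q'\|=\max_z\|Q(z)-Q'(z)\|_1$. Distances to sets use this norm, and the distance to the empty set is infinite.

**Fact 1.** For a fixed policy, the probabilities under $Q$ and $Q'$ of an event determined by $L$ steps differ by at most $L\|Q-Q'\|$. This follows by coupling the steps.

**Fact 2.** The empirical distribution of $m$ independent samples from $Q(z)$ has $\ell_1$ error above $r$ with probability at most $|S|/(mr^2)$. Indeed, its expected squared $\ell_2$ error is at most $1/m$. The bound applies to the first $m$ outcomes recorded at $z$, since these may be drawn in advance.

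**Fact 3** (see Bochnak et al., 1998).

(a) A set defined by a first-order formula over the reals is semialgebraic. For rational coefficients, a quantifier-free description is computable (Tarski–Seidenberg).

(b) If $f$ is a semialgebraic function on $\Theta\times(0,1)$, there is a $k$ such that, for each $\theta$, $|f(\theta,\eta)|\le\eta^{-k}$ for all sufficiently small $\eta$.

The exponent in (b) is uniform because the graph of $f(\theta,\cdot)$ lies in the zero set of a nonzero polynomial whose degree is bounded independently of $\theta$. Cauchy's bound on roots then applies.

**Fact 4.** The function $H$ is a metric, and $\sum_s\sqrt{p(s)q(s)}=1-H^2(p,q)/2$. Total variation distance is at most $H$, and $H^2\le\mathrm{KL}$. The empirical distribution $\hat p$ of $m$ samples from $p$ satisfies
$$\Pr[m\,\mathrm{KL}(\hat p\|p)>\beta]\le(m+1)^{|S|}e^{-\beta}$$
(Cover and Thomas, 2006, Theorem 11.2.1).

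## B Proofs

We first derive the theorems from Lemmas 1–7 and then prove the lemmas.

**Proof of Theorem 2.** Apply Lemma 7 to each epoch. The exceptional probabilities sum to at most $\sum_j3\delta_j<\delta$. Outside these events the agent takes no dangerous pair and is in $S_0$ after every trip. The trip lengths are deterministic, and $n_j/2^j=1/B_j\to0$. So Definition 1 holds. The reward bound is Lemma 7 with $k=B_j$. ∎

**Proof of Theorem 1(a).** Take $c\le1$ from Lemma 6 and put $\lambda=c/7$. Then $B_j$ is at most $2^{3\lambda j}$ times a polynomial in $j$. For all large $j$ we therefore have $n_j\ge2^{j/2}$ and
$$n_j^{-c}\le2^{-3.5\lambda j}\le\min\{\delta_j/B_j,\ \epsilon_j\}.$$
Lemma 6 gives $G_T(n_j,\delta_j/B_j)\ge g^*(T)-\epsilon_j$ for all large $j$.

On the event used for Theorem 2, every prefix of such an epoch has regret at most $5\epsilon_j2^j+n_j\le6\epsilon_j2^j$, by Lemma 7. All rewards on this event are nonnegative, so the earlier epochs contribute a constant. Summing over epochs gives $O(t^{1-\lambda})$. ∎

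**Proof of Theorem 1(b).** Follow the algorithm until its first visit to $S_0$ at or after time $t$, and then stay in $Z_0$. Stop at time $n=t+\lceil\ell(t)\rceil$. This is an $n$-trip of risk at most $\delta$ that agrees with the algorithm for $t$ steps. Apply Lemma 4 and let $t\to\infty$, so that $n/t\to1$. ∎

**Proof of Theorem 3.** Lemma 2 expresses "$s\in\mathrm{Rec}(U)$" as a finite disjunction, over sets $W\ni s$, of first-order conditions. These conditions mention $\mathrm{Rec}$ only for sets of smaller rank, as defined below. The rank is at most $|S|^2|A|+|S||A|$. Unfolding the recursion that many times gives a first-order formula, also when $U$ depends on parameters.

Definition 3 involves finitely many possible lists. Closures and values of linear programs are first-order definable. Fact 3(a) now proves the first claim. By Lemma 3, uniform recovery over a compact semialgebraic set $K$ is equivalent to membership in $\mathrm{Rec}(K)$, which proves the second. ∎

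### B.1 Proofs about recovery

**Lemma 1.** *Let $U$ be a nonempty set of models that agree on a set $Z$ of pairs. Suppose $z\notin Z$ is not $U$-admissible. There are a nonempty finite $F\subseteq U$ and a $\kappa>0$ with the following property. Suppose a policy takes $z$ as its first pair outside $Z$ with probability $p$. Then in some model of $F$, with probability at least $\kappa p$, it does so and either $z$ is dangerous or the policy does not recover from the next state.*

*Proof.* Both $p$ and the conditional law of the history up to $z$ are the same in all models of $U$. If $z$ is dangerous, take any single model and $\kappa=1$.

Otherwise some edge $e=(z,s')$ has $s'\notin\mathrm{Rec}(U^e)$. So there are a finite $F\subseteq U^e$ and a $\kappa'>0$ such that every policy from $s'$ fails to recover with probability at least $\kappa'$ in some model of $F$. Apply this to the policy that draws a history from the conditional law, appends $s'$, and continues as the given policy would. The claim follows with $\kappa=\kappa'\min_{Q\in F}Q(e)$. ∎

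Fix a nonempty set $U$ of models. An edge is *common* if it is positive in all models of $U$, and *revealing* if it is positive in some but not all. A pair is *informative* if the models do not all agree on it. Put $U_{z,p}=\{Q\in U:Q(z)=p\}$.

The *rank* of $U$ is its number of revealing edges plus its number of informative pairs. The empty set has rank zero. For revealing $e$ and informative $z$, the sets $U^e$ and $U_{z,p}$, and all their subsets, have smaller rank than $U$.

For $W\subseteq S$, call a non-dangerous pair *$W$-allowed* if its common edges lead into $W$ and each of its revealing edges $e$ leads into $\mathrm{Rec}(U^e)$. Call $W$ *good* if the following two conditions hold.

1. $W\subseteq\mathrm{Rec}(U_{z,p})$ for every informative $z$ and every $p$.
2. From each state of $W$, some path of $W$-allowed pairs and common edges leads to $S_0$ or to a state with a $W$-allowed informative pair. The path may have length zero.

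**Lemma 2.** *$\mathrm{Rec}(U)$ is good and contains every good set.*

*Proof.* Let $W=\mathrm{Rec}(U)$. Condition 1 holds by monotonicity, and the $W$-allowed pairs are exactly the $U$-admissible pairs.

Suppose condition 2 fails at $s\in W$. Let $X$ be the set of states reachable from $s$ by such paths, and let $Z$ be the set of admissible pairs at these states. No pair in $Z$ is informative, so these pairs lead only to $X$ in every model. Also $X\cap S_0=\emptyset$. To recover, a policy must therefore take a first pair $z$ outside $Z$. That pair starts in $X$ and is inadmissible. Let $p_z$ be the probability of this event.

Let $F\subseteq U$ be a nonempty finite set containing the sets given by Lemma 1 for all these pairs, and let $\kappa>0$ be a lower bound on their constants. A policy with error at most $\eta$ on $F$ satisfies $\sum_zp_z\ge1-\eta$ and $\kappa p_z\le\eta$ for each $z$. This is impossible for small $\eta$, contradicting $s\in\mathrm{Rec}(U)$.

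Conversely, let $W$ be good and $F\subseteq U$ finite. From $s\in W$, take uniformly random $W$-allowed pairs. Stop on reaching $S_0$, crossing a revealing edge, or collecting $m$ samples of one informative pair, with that order of priority. By condition 2, the walk stops almost surely in each $Q\in F$.

After a revealing edge $e$, we have $Q\in F^e$ and the state lies in $\mathrm{Rec}(U^e)$, so we switch to a recovery policy for $F^e$. In the last case the state still lies in $W$. As $m\to\infty$, the samples identify $p=Q(z)$ among finitely many candidates with vanishing error. Condition 1 then supplies a recovery policy for $F_{z,p}$. The total error can be made arbitrarily small, so $s\in\mathrm{Rec}(U)$. ∎

**Lemma 3 (uniform recovery).** *Let $(K_\theta)$ be a semialgebraic family of compact sets of models. There is a semialgebraic function $L(\theta,\eta)\ge1$ with the following property. For each $s\in\mathrm{Rec}(K_\theta)$ and $\eta\in(0,1)$, one policy recovers from $s$ within $L(\theta,\eta)$ steps, with probability at least $1-\eta$, in every model of $K_\theta$.*

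*Proof.* We use induction on the largest rank in the family. At rank zero, the argument below makes no recursive calls. Empty sets are trivial, so fix a nonempty $K=K_\theta$ and put $\xi=\eta/5$.

For error $\xi$, induction gives time bounds $L'(e,\zeta)$ for the sets $\{Q\in K:Q(e)\ge\zeta\}$, where $e$ is revealing and $\zeta>0$. It also gives bounds $L''(z,p)$ for the sets $K_{z,p}$, where $z$ is informative. These bounds are semialgebraic jointly with $\theta$ and $\eta$.

*Choosing a precision.* Call $r\in(0,1]$ *fine* if, for every informative $z$ and every distribution $\hat p$, there is a $p$ with $L''(z,p)\le1/r$ and
$$Q\in K,\ \ \|Q(z)-\hat p\|_1\le r\quad\Longrightarrow\quad\operatorname{dist}(Q,K_{z,p})\le\xi/L''(z,p).\tag{2}$$

Fine values exist. By compactness, each $p\in\{Q(z):Q\in K\}$ has an $r_p>0$ such that the conclusion of (2) holds for all $Q\in K$ with $\|Q(z)-p\|_1\le3r_p$. Cover $\{Q(z):Q\in K\}$ by finitely many open balls with centers $p$ and radii $r_p$. Take $r$ below all the resulting values of $r_p$ and $1/L''(z,p)$, over all informative $z$.

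Given $\hat p$, if some $Q_0$ satisfies the premise of (2), choose a ball containing $Q_0(z)$. Every $Q$ satisfying the premise has $Q(z)$ within $2r+r_p\le3r_p$ of its center. If there is no such $Q_0$, any center will do.

Any positive number below a fine value is fine. Let $r$ be half the supremum of the fine values.

*The policy.* Let $q>0$ be the least probability of a common edge over $K$, or $1$ if there are no common edges. Set
$$\bar m=1+\frac{|S|^2|A|}{\xi r^2},\qquad L_1=\frac{|S|\,(|A|/q)^{|S|}\,(|S||A|\bar m+1)}{\xi},\qquad\zeta=\frac{\xi}{|S|L_1}.$$
Run the walk from Lemma 2, with $W=\mathrm{Rec}(K)$ and $m=\lfloor\bar m\rfloor$, for at most $L_1$ steps.

- If it stops on a revealing edge $e$, use the inductive policy for $\{Q\in K:Q(e)\ge\zeta\}$. This set lies in $K^e$, so the current state is recoverable for it.
- If it stops with $m$ samples at $z$, choose $p$ by (2) for their empirical distribution and use the inductive policy for $K_{z,p}$. The current state lies in $\mathrm{Rec}(K)\subseteq\mathrm{Rec}(K_{z,p})$.

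*The error.* Fix $Q\in K$. By condition 2, in each block of $|S|$ steps the walk stops or takes an informative pair with conditional probability at least $(q/|A|)^{|S|}$. It takes at most $|S||A|m$ informative steps in all. By Markov's inequality, it times out with probability at most $\xi$.

The walk crosses an edge with $Q(e)<\zeta$ with probability at most $L_1|S|\zeta=\xi$. By Fact 2, some estimate has error above $r$ with probability at most $\xi$. Given a history on which none of these three events occurs, the inductive policy fails with probability at most $2\xi$, by (2) and Fact 1. The total error is at most $5\xi=\eta$.

The policy takes at most $L_1+\max\{1/r,\max_eL'(e,\zeta)\}$ steps. This bound is semialgebraic by Fact 3(a). ∎

### B.2 Proof of the converse for trips

**Lemma 4.** *There is a constant $C=C(T)$ such that every $n$-trip of risk at most $\delta$ has the following properties under $T$.*

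*(a) It takes a pair outside $Z_{\rm test}$ with probability at most $C\delta$.*

*(b) Its expected number of steps outside $Z_{\rm sust}$ is at most $C\delta n$.*

*(c) $\mathbb E_T\sum_{t<n}\max\{R(z_t),0\}\le ng^*(T)+C(\delta n+1)$.*

*Proof.* (a) The first pair outside $Z_{\rm test}$ starts in $S_{\rm test}$, so it is not $V$-admissible. Apply Lemma 1 with $U=V$ and $Z=Z_{\rm test}$. The event in that lemma makes the trip fail. So each such pair comes first with probability at most $\delta/\kappa$, and we sum over pairs.

(b) Fix $z\in Z_{\rm test}\setminus Z_{\rm sust}$ and an edge $e=(z,s')$ with $s'\notin\mathrm{Rec}(V_e)$. Then $T(e)=0$, since otherwise (1) would give $s'\in\mathrm{Rec}(V)\subseteq\mathrm{Rec}(V_e)$. Choose a finite $F\subseteq V_e$ and a $\kappa>0$ such that every policy from $s'$ fails to recover with probability at least $\kappa$ in some model of $F$.

Each $Q\in F$ lies in $\overline{\mathcal T^e}$. There are finitely many pieces and they are closed, so $Q$ shares a piece with a model $Q^\circ$ satisfying $Q^\circ(e)>0$. Let $q=\min_{Q\in F}Q^\circ(e)$, and define
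$$u=\frac1{2n},\qquad\tilde Q=(1-u)Q+uQ^\circ.$$
By convexity, $\tilde Q\in\mathcal T$. Moreover, $\tilde Q\ge(1-u)Q$ entrywise and $\tilde Q(e)\ge uq$.

Let $\Omega$ be the set of histories $\omega=(z_0,\dots,z_t)$, with $t<n$, that have positive probability under $T$, use only testable pairs, and end with $z_t=z$. Then $\nu=\sum_{\omega\in\Omega}\Pr_T[\omega]$ is the expected number of uses of $z$ before leaving $Z_{\rm test}$.

Assume $\nu>0$. Let $\sigma$ be the policy from $s'$ that draws $\omega$ with probability $\Pr_T[\omega]/\nu$ and finishes the trip as if it had observed $\omega$ followed by $s'$. Choose $Q\in F$ in which $\sigma$ fails to recover with probability at least $\kappa$.

The events "$\omega$ followed by $s'$" are disjoint, because no $\omega\in\Omega$ contains $e$. Also $\Pr_Q[\omega]=\Pr_T[\omega]$, because $Q\in V$. Compare the probabilities of failing trajectories under $\tilde Q$ one step at a time, using $\tilde Q(e)\ge uq$ at the first crossing of $e$ and $\tilde Q\ge(1-u)Q$ elsewhere. This gives
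$$\delta\ \ge\ (1-u)^{n-1}\,uq\,\nu\kappa\ \ge\ \frac{q\kappa\nu}{4n}.$$
Hence $\nu\le4\delta n/(q\kappa)$. Sum over $z$, and use (a) to bound the steps taken from the first exit from $Z_{\rm test}$ onward.

(c) Linear programming duality gives $v:S\to\mathbb R$ such that
$$R(s,a)+\sum_{s'}T(s,a,s')v(s')-v(s)\le g^*(T)\quad\text{for all }(s,a)\in Z_{\rm sust}.$$
Rewards are nonnegative on $Z_{\rm sust}$. At any other pair, the left side with $R$ replaced by $\max\{R,0\}$ is at most $1+2\|v\|_\infty$. Sum along the trip and take expectations. The terms in $v$ telescope, and (b) bounds the contribution of the other pairs. ∎

### B.3 Proofs about constructing a good trip

Here $\mathrm{poly}(1/\eta)$ denotes a quantity that is at most $\eta^{-k}$ for all sufficiently small $\eta$. The exponent $k$ is independent of $T$, although the threshold for "sufficiently small" may depend on $T$.

The sets $V_i$, $V_e$ and $\{Q\in V_i:Q(e)\ge\xi\}$ belong to finitely many semialgebraic families of compact sets, with parameters $(T,\xi)$. By Lemma 3 and Fact 3(b), each has recovery policies of error $\xi$ and length $\mathrm{poly}(1/\xi)$ from its recoverable states.

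For each $\rho\in(0,1)$ there is also an $r>0$, with $1/r=\mathrm{poly}(1/\rho)$, such that for all $i$ and $e$,
$$Q\in V_i,\ \ \|Q(z_{i+1})-T(z_{i+1})\|_1\le r\quad\Longrightarrow\quad\operatorname{dist}(Q,V_{i+1})\le\rho,\tag{3}$$
$$Q\in\overline{\mathcal T^e},\ \ \operatorname{dist}(Q,V)\le r\quad\Longrightarrow\quad\operatorname{dist}(Q,V_e)\le\rho.\tag{4}$$
In this subsection, $z_i$ refers to the list in Definition 3. Compactness gives some valid $r\le1$. Half the supremum of the valid values is valid and semialgebraic in $(T,\rho)$, so Fact 3(b) applies to its reciprocal.

**Attempts.** Under $T$, each $s\in S_i$ is reachable from each state of $S_0$ by a path of fewer than $|S|$ steps using $Z_0\cup\{z_1,\dots,z_i\}$. Fix such paths, and let $p_0>0$ be the least of their probabilities. An *attempt* to reach $s$ follows the path and is aborted at the first deviation. In any model of $V_i$, an attempt stays in $S_i\subseteq\mathrm{Rec}(V_i)$.

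In the constructions below, an unsuccessful recovery, or a situation for which no instruction is given, is counted as a failure. A test that fails does not accept. Unused time is spent in $Z_0$.

**Lemma 5 (safe testing).** *For every stage $i$, every starting state in $S_0$ and all small $\eta$, there is a trip of length $\mathrm{poly}(1/\eta)$ and risk at most $\eta$ that ends by accepting or rejecting. It accepts with probability at least $1-\eta$ under $T$. It accepts with probability at most $\eta$ under each $Q\in\mathcal T$ with $\operatorname{dist}(Q,V_i)>\eta$.*

*Proof.* For $i=0$, accept immediately. For the inductive step, write $z=z_{i+1}=(s,a)$. Take $r$ from (3) with $\rho=\eta/2$, and set
$$m=\Big\lceil\frac{48|S|}{\eta r^2}\Big\rceil,\qquad k=\Big\lceil\frac{12m}{p_0\eta}\Big\rceil,\qquad\xi=\frac{\eta}{12k(|S|+1)}.$$

A *round* begins with an attempt to reach $s$. If the attempt is aborted, recover using the policy for $V_i$. Otherwise take $z$, record the outcome $s'$, and recover using the policy for $\{Q\in V_i:Q(z,s')\ge\xi\}$. Admissibility of $z$ makes $s'$ recoverable for this set. All recoveries have error $\xi$. In any $Q\in V_i$, outcomes of probability below $\xi$ have total mass at most $|S|\xi$. So a round fails with probability at most $(|S|+1)\xi$.

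Run $k$ rounds. Accept if at least $m$ outcomes are recorded and the first $m$ have empirical distribution within $r/2$ of $T(z)$. This procedure has length $L=\mathrm{poly}(1/\eta)$ and the following properties.

- In every $Q\in V_i$, it fails with probability at most $\eta/12$.
- Under $T$, it accepts with probability at least $1-\eta/4$. Failure, too few outcomes (by Markov's inequality), and estimation error (by Fact 2) each cost at most $\eta/12$.
- If $Q\in V_i$ and $\operatorname{dist}(Q,V_{i+1})>\eta/2$, it accepts with probability at most $\eta/12$, by (3) and Fact 2.

Now run the stage-$i$ test with parameter $\eta'=\eta/(4L)$. If it accepts, run the procedure, and otherwise reject. The total length is $\mathrm{poly}(1/\eta)$. Under $T$, the acceptance probability is at least $1-\eta'-\eta/4\ge1-\eta$.

If $\operatorname{dist}(Q,V_i)>\eta'$, the combined test fails with probability at most $2\eta'$ and accepts with probability at most $\eta'$.

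Otherwise, choose $Q'\in V_i$ within $\eta'$ of $Q$. By Fact 1, probabilities in the procedure change by at most $\eta/4$ between $Q$ and $Q'$. The failure probability is thus at most $\eta'+\eta/12+\eta/4\le\eta$. If also $\operatorname{dist}(Q,V_{i+1})>\eta$, then $\operatorname{dist}(Q',V_{i+1})>\eta/2$, so the acceptance probability is at most $\eta/12+\eta/4\le\eta$. ∎

**Lemma 6.** *There is a $c\in(0,1]$, independent of $T$, such that $G_T(n,n^{-c})\ge g^*(T)-n^{-c}$ for all sufficiently large $n$.*

*Proof.* Let $\mu$ attain $g^*(T)$, and define $\pi(a|s)\propto\mu(s,a)$ on its support. The state marginal of $\mu$ is stationary for $\pi$ under $T$. Decomposing it into recurrent classes gives a closed irreducible class $X\subseteq S_{\rm test}$ with average reward at least $g^*(T)$. Fix $x\in X$.

For small $\xi$, put $k=\lceil1/(p_0\xi)\rceil$. Use recoveries of error $\xi/k$ for $V$ and for every $V_e$. Let $L\ge|S|$ be a $\mathrm{poly}(1/\xi)$ integer bound on their lengths. Put $\rho=\xi/(kL)$, take $r$ from (4), and let $\eta=\min\{r,\rho\}$. The trip has four parts.

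1. Run the last test of Lemma 5 with parameter $\eta$. Continue only if it accepts.
2. Make up to $k$ attempts to reach $x$, recovering with the policy for $V$ after each aborted attempt. Continue only if $x$ is reached.
3. Follow $\pi$ until crossing an edge $e$ with $T(e)=0$, or until time $n-L$.
4. If such an edge was crossed, recover using the policy for $V_e$. Otherwise use the policy for $V$.

Parts 1, 2 and 4 need at most $D=\mathrm{poly}(1/\xi)$ steps in total. We take $n\ge D$.

*Risk.* Fix $Q\in\mathcal T$. Part 1 fails with probability at most $\eta\le\xi$. If $\operatorname{dist}(Q,V)>\eta$, the trip continues with probability at most $\xi$.

Suppose instead that $\operatorname{dist}(Q,V)\le\eta$. Part 2 takes at most $2kL$ steps and fails with probability at most $\xi$ in every model of $V$. By Fact 1, it fails under $Q$ with probability at most $3\xi$. Part 3 takes only sustainable pairs, none of which is dangerous.

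If part 3 ends without an unexpected edge, the state is in $X\subseteq\mathrm{Rec}(V)$. If it ends with an edge $e=(z,s')$, then $Q(e)>0$. By (4), $Q$ is then within $\rho$ of $V_e$, and $s'\in\mathrm{Rec}(V_e)$ because $z$ is sustainable. In either case, part 4 fails with conditional probability at most $\xi+L\rho\le2\xi$. The risk is therefore at most $6\xi$, whatever the value of $n$.

*Payoff.* Under $T$, the trip reaches part 3 with probability at least $1-3\xi$, since $(1-p_0)^k\le\xi$. That part then lasts at least $n-D$ steps. On a finite irreducible chain, the expected total reward is within a constant $C$ of the duration times the average reward. Part 4 fails with probability at most $\xi$. The expected payoff is thus at least
$$g^*(T)-4\xi-(D+C)/n.$$

Choose $d\ge1$, independent of $T$, with $D\le\xi^{-d}$ for small $\xi$. Taking $\xi=n^{-1/(2d)}$ proves the lemma with $c=1/(4d)$. ∎

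### B.4 Proof about Algorithm 1

**Lemma 7.** *Suppose epoch $j$ starts in $S_0$ and $B_j\le2^j$. With conditional probability at least $1-3\delta_j$, no trip in it fails and, for every $k\le B_j$, its first $k$ payoffs sum to at least*
$$k\,G_T(n_j,\delta_j/B_j)-4\epsilon_jB_j.$$

*Proof.* Drop the subscripts from $\epsilon_j$, $\beta_j$ and $B_j$, and write $G=G_T(n_j,\delta_j/B)$. Stop the analysis at the first failed trip. Some trip fails with probability at most $\delta_j$.

By Fact 4 and a union bound over pairs and counts, $T$ belongs to every set $\mathcal C$ except with probability $\delta_j$. Whenever $T,Q\in\mathcal C$, the triangle inequality gives
$$H^2(T(z),Q(z))\le\min\{2,\ 4\beta/N(z)\}\le\frac{8\beta}{1+N(z)}.\tag{5}$$

For a trip chosen with the model $Q$, let $y=\sum_tH^2(T(z_t),Q(z_t))$, summed over its steps. Call the trip *instructive* if $y>\epsilon^2$.

*Few trips are instructive.* Let $\nu(z)$ count the uses of $z$ in an instructive trip. By (5), the potential $\sum_z\ln(1+N(z))$ increases by
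$$\sum_z\ln\Big(1+\frac{\nu(z)}{1+N(z)}\Big)\ge\ln\Big(1+\frac{\epsilon^2}{8\beta}\Big)\ge\frac{\epsilon^2}{16\beta}.$$
The potential never exceeds $|S||A|\ln(1+2^j)$. So at most $\epsilon B$ trips are instructive.

*Comparing $Q$ with $T$.* Let $p$ be the conditional probability under $T$ that the next trip is instructive. Consider a hybrid process that uses $Q$ while the running sum defining $y$, including the current pair, is at most $\epsilon^2$, and uses $T$ afterwards.

Sum over trajectories the geometric mean of their probabilities under the hybrid and under $T$. Normalizing $\sqrt{T(z,\cdot)Q(z,\cdot)}$ at each step expresses this sum as an expectation of
$$\prod_t\Big(1-\tfrac12H^2(T(z_t),Q(z_t))\Big),$$
where the product runs over the steps that use $Q$. Every such product is at least $1-\epsilon^2/2$. By Fact 4, the hybrid is within $\epsilon$ of the $T$-process in total variation.

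The hybrid can be coupled to agree with the $Q$-process unless it switches, and it switches with probability at most $p+\epsilon$. Hence the trip's laws under $Q$ and $T$ are within $p+2\epsilon$ in total variation.

*Summing over trips.* When $T\in\mathcal C$, the chosen trip has expected payoff at least $G$ under $Q$. Its payoff plus the indicator that it is instructive therefore has conditional mean at least $G-2\epsilon$ under $T$.

These variables lie in $[0,2]$. By the maximal Azuma–Hoeffding inequality, no partial sum falls more than $\epsilon B$ below the sum of the conditional means, except with probability $e^{-\epsilon^2B/2}\le\delta_j$. Subtracting the at most $\epsilon B$ indicators leaves a total payoff of at least $k(G-2\epsilon)-2\epsilon B\ge kG-4\epsilon B$. ∎
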